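\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cons}{Consequence}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{A necessary and sufficient condition for bootstrap calibration of arbitrary sliding window detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A change point detector watches a stream of independent observations and has to signal when their distribution leaves its initial state:
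\[
Y_t\sim F \quad (t<\tau^*),\qquad Y_t\sim F' \quad (t\ge \tau^*).
\]
A common design slides a window of width $w$ along the stream and raises an alarm when a statistic of the window exceeds a critical value. This value should make the probability of a false alarm during $N$ steps equal to a given level $\alpha$. Since $F$ is unknown, the value is learned from $n$ observations by resampling. This paper determines when that works.

\citet{BA} study the question for the likelihood ratio test (LRT) between two halves of a window of size $2h$, convolved with a change point pattern. For a weighted bootstrap they obtain an error of order $h^{-1/6}$, up to powers of the model dimension and of $\log n$. They also describe an empirical bootstrap, which redraws each window from the whole data set. They report that it does better in practice, but they do not bound its calibration error.

Resampling has a long history in this area. \citet{AH} treat permutations for retrospective tests, and \citet{Kirch} treats the bootstrap for sequential ones. \citet{CQ} and \citet{GK} use the bootstrap to set the limits of control charts. Validity is usually proved by linearising a particular statistic and then applying an invariance principle or a Gaussian approximation for maxima \citep{CCK13,CCK23}. This route restricts the model, the dimension and the tails. It gives sufficient conditions only, and it does not reach a statistic that has no expansion.

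Two kinds of general results are known. Exact conditions for bootstrap consistency exist for empirical processes and linear statistics \citep{GZ,Mammen}. Subsampling estimates the distribution of an arbitrary statistic of one window \citep{PR}, by the variance bound of \citet{Hoeffding}. A scan, however, needs a tail probability of order $\alpha w/N$ with a small \emph{relative} error. For this, Hoeffding's bound gives $\sqrt{N/(\alpha n)}$, which is useless already at $N=n$. The bootstrap can indeed fail there, as the sample maximum shows \citep{BF}. For sums, \citet{HLL} study how this difficulty depends on the tail of $F$.

We show that the mechanism behind the sample maximum is the only possible cause of failure. Call some tuples of observations \emph{triggers}, and require that the expected number of triggers in the training sample be at most one. Let $\rho$ be the largest share of false alarms that such triggers can accompany. For the empirical bootstrap with ties inside a window excluded, we prove
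\[\tag{Main}
\rho\ \lesssim\ \text{relative error of the false alarm probability}\ \lesssim\ \sqrt{\rho},
\]
up to terms that vanish with $w/n$ and $w/N$. This holds for \emph{every} measurable detector and \emph{every} distribution, in any dimension, whenever $N/w$ is at most a power of $n/w$. No smoothness, monotonicity or moments are assumed. Hence $\rho\to0$ is necessary and sufficient for consistency. For longer horizons the criterion determines the required sample size up to a factor that is at most logarithmic, and we find the optimal order of this factor.

Two further results complete the picture. At polynomial horizons this bootstrap is consistent whenever any method at all is locally uniformly consistent. Ties, in contrast, can square the required sample size, and this is essentially the worst they can do.

The form of the criterion is borrowed from threshold phenomena \citep{Friedgut,KK,PP}. There a local or first moment obstruction decides whether a random set contains a structure, whereas here it decides whether the number of structures concentrates. The main tool is a level inequality for global functions, in the line of \citet{KLLM} and \citet{KLM}. We need the optimal dependence on the globalness parameter, which the inequality of the latter paper does not give, and we prove it in Theorem~\ref{th:level}. Triggers are removed by a measurable version of the spread approximation of \citet{KZ}.

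Section~\ref{sec:proc} describes the procedure and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} applies them to the pattern statistic and shows that they are sharp. The Appendix contains the proofs.

\section{Procedure}\label{sec:proc}

Observations take values in a standard Borel space $\Y$. A \emph{detector} of width $w$ is a measurable real statistic
\[
\phi_\tau=\phi(Y_\tau,\dots,Y_{\tau+w-1}).
\]
It may also depend on an auxiliary variable $\xi_\tau$. These variables are i.i.d.\ with a known law, independent of the data, and drawn afresh in each bootstrap run.

The model example comes from \citet{BA}. Let $L_l(\theta)$ and $L_r(\theta)$ be the sums of the log-likelihoods $l(\theta,Y_i)$ over $t-h\le i<t$ and over $t\le i<t+h$. For a pattern $P$ put
\begin{align}
T_h(t)&=\sup_\theta L_l(\theta)+\sup_\theta L_r(\theta)-\sup_\theta\{L_l(\theta)+L_r(\theta)\},\tag{T}\\
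\mathrm{TP}_h(\tau)&=\sum_{|t-\tau|\le h}P(t-\tau)\sqrt{2T_h(t)}.\tag{TP}\label{TP}
\end{align}
After a shift of time this is a detector with $w=4h$. A maximum over several patterns and window sizes is again a detector.

Fix a horizon $N=Mw$ with an integer $M\ge3$. For an i.i.d.\ stream with law $G$ the false alarm probability is
\[
\Pi_G(z)=\P_G\Bigl(\max_{1\le\tau\le N}\phi_\tau>z\Bigr).
\]
The training sample $X_1,\dots,X_n$ is i.i.d.\ with law $F$. We assume that $3$ divides $n$ and that $m=n/(3w)\ge2$.

The \emph{empirical bootstrap} draws the stream from the training sample with replacement. It returns $\Pi^{\epsilon}(z)=\Pi_{F_n}(z)$, where $F_n$ is the empirical distribution.

The \emph{tie-free bootstrap} cuts the training sample into three equal parts. It builds the stream from conditionally independent blocks of length $w$. Block number $b$ is an ordered sample without replacement from part number $b\bmod3$. Thus no observation repeats within three consecutive blocks, although the stream may be far longer than $n$. Let $\Pi^\flat(z)$ be the conditional false alarm probability of this stream. The critical value is
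\[
z^\flat(\alpha)=\inf\{z:\Pi^\flat(z)\le\alpha\}.
\]

\emph{Onsets.} Fix $z$ and cut a stream into blocks $B_0,B_1,\dots$ of length $w$. Let $A_b$ be the event that $\phi_\tau>z$ for some window starting in $B_{b-1}$. The event $A_2\setminus A_1$ is an \emph{onset} of alarms. It involves the first $d=3w$ observations. Denote by $a(y)$ and $f(y)$ the probabilities of $A_2$ and of the onset given $(Y_1,\dots,Y_d)=y$. Then $0\le f\le a\le1$. Put
\[
q(G)=\int a\,dG^d,\qquad \nu(G)=\int f\,dG^d,\qquad q=q(F),\qquad \nu=\nu(F).
\]

\emph{Triggers.} A trigger family $\cS$ consists of symmetric measurable sets $\cS_k\subset\Y^k$, $1\le k\le d$. A sample \emph{contains a trigger} if, for some $k$, some $k$ of its entries form a point of $\cS_k$. Define
\[
\cN_t(\cS)=\sum_{k}\frac{t^k}{k!}F^k(\cS_k),\qquad
\mu(\cS)=\P_F\bigl((Y_1,\dots,Y_d)\text{ contains a trigger}\bigm|\text{onset}\bigr).
\]
The first quantity bounds the expected number of triggers among $t$ observations. The \emph{trigger share} is
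\[\tag{Rho}
\rho(t)=\sup\{\mu(\cS):\cN_t(\cS)\le1\}.
\]
In this definition $F$ is taken to have no atoms. If it has some, attach to each observation an independent uniform mark, which the detector ignores and the triggers may use.

\section{Main results}\label{sec:main}

Fix $z$ and let $\alpha=\Pi_F(z)\in(0,\bar\alpha]$, where $\bar\alpha<1$. The letters $c,C$ denote positive constants that depend on $\bar\alpha$ only. Put
\[
\Err=\E\left|\frac{\Pi^\flat(z)}{\alpha}-1\right|,\qquad
\Lambda=\log\frac{N}{\alpha w},\qquad
\kappa(t)=1+\frac{\Lambda}{\log(et/w)},\qquad \kappa=\kappa(n).
\]
The number $\kappa$ measures how far the bootstrap extrapolates. The function $t\kappa(t)$ increases for $t\ge w$.

\begin{theorem}[Criterion]\label{th:crit}
For every detector and every distribution $F$,
\[\tag{Crit}\label{crit}
c\,\rho(n)-C\Bigl(\frac{\kappa w}{n}+\frac wN\Bigr)\ \le\ \Err\ \le\
e^{C\kappa}\Bigl(\sqrt{\rho(n)}+\Bigl(\frac wn\Bigr)^{1/4}\Bigr)+\frac{Cw}{N}.
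\]
Moreover, for every $t\ge w$,
\[\tag{Long}\label{long}
\Err\le C\Bigl(\rho(t)+\sqrt{\frac{t\kappa(t)}{n}}+\frac wN\Bigr).
\]
\end{theorem}

In asymptotic statements $\Y$, $F$, $\phi$, $w$ and $N$ may all depend on $n$. A \emph{polynomial horizon} means that
\[\tag{Poly}\label{poly}
w=o(n),\qquad w=o(N),\qquad \log(N/w)=O(\log(n/w)).
\]

\begin{cons}\label{c:iff}
Assume \eqref{poly}. Let $\Pi_F$ be continuous, and let $\Pi_F(z_\alpha)=\alpha$. Then
\[
\sup_z|\Pi^\flat(z)-\Pi_F(z)|\to0\quad\text{in probability}
\]
if and only if $\rho(n)\to0$ at $z=z_\alpha$ for every $\alpha\in(0,1)$. In that case $\Pi_F(z^\flat(\alpha))\to\alpha$ in probability. The test then has asymptotic level $\alpha$ even if the tested stream overlaps the training sample.

If $N=O(n)$, single observations decide: $\rho(n)\to0$ is equivalent to
\[
\sup_{J:\,F(J)\le1/n}\P_F\bigl(Y_i\in J\text{ for some }i\le 3w\bigm|\text{onset}\bigr)\to0 .
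\]
\end{cons}

\begin{remark}
\begin{enumerate}
\item Let $\Gamma_k=\sup_{|S|=k,\,y}\E[a\mid Y_S=y]/q$ be the largest factor by which $k$ observations can raise the alarm probability. The union bound and \eqref{Q} below give
\[\tag{Inf}\label{inf}
\rho(t)\le C\max_{k\ge1}\,(3w/t)^k\,\Gamma_k .
\]
So the criterion tolerates a factor as large as $o(n/w)$ per observation.
\item A record with change points can be cut into a fixed number of stretches. Suppose that more than half of them are i.i.d.\ with law $F$ and satisfy the criterion. Then the median of their critical values has asymptotic level $\alpha$, whatever the other stretches contain. This follows from \eqref{sand} below.
\item The results do not cover dependent observations or the weighted bootstrap. They give no information when $w$ is comparable with $n$.
\end{enumerate}
\end{remark}

The next theorem compares the bootstrap with all other methods. Let $H^2(F,G)=1-\int\sqrt{dF\,dG}$. Following \citet{LeCam} and \citet{DL}, define
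\[
n_*=\sup\{H^{-2}(F,G):\Pi_G(z)\ge2\alpha\},\qquad
\omega_n=\sup\Bigl\{\Bigl|\frac{\Pi_G(z)}{\alpha}-1\Bigr|:H^2(F,G)\le\frac1n\Bigr\},
\]
with $\sup\emptyset=0$. The classical two-point bound says that every estimator $\widetilde\Pi$ satisfies
\[\tag{LC}\label{LC}
\sup_{H^2(F,G)\le1/n}\E_G|\widetilde\Pi-\Pi_G(z)|\ge\frac{\alpha\,\omega_n}{64},
\qquad\text{and }\omega_n\ge1\text{ if }n<n_* .
\]
This bound is known to be attainable for linear functionals. The functional $\Pi_G(z)$ is a polynomial in $G$ of degree up to $N+w$.

\begin{theorem}[Optimality]\label{th:opt}
Let $\alpha\le1/4$, $t_*=n_*+w$ and $u=t_*\kappa(t_*)/n$. For every detector and every $F$,
\[
\Err\le C\min\{\sqrt u,\ \omega_n+u\}+Cw/N .
\]
\end{theorem}

\begin{cons}\label{c:any}
Assume \eqref{poly}, and let $\Pi_F(z)=\alpha\le1/4$ be fixed. Suppose that some estimator of $\Pi_G(z)$ is consistent along every sequence of laws $G$ with $H^2(F,G)=O(1/n)$. Then $\Err\to0$.
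\end{cons}

\begin{theorem}[Empirical bootstrap]\label{th:efron}
In the setting of Theorem~\ref{th:opt}, let $n\ge C_0t_*^2\kappa(t_*)$ for a large enough absolute constant $C_0$. Then
\[
\E\left|\frac{\Pi^\epsilon(z)}{\alpha}-1\right|\le C\min\{\sqrt u,\ \omega_n+u\}+\frac{Ct_*^2}{n}+\frac{Cw}{N}.
\]
\end{theorem}

All three theorems rest on the following inequality. For a function $g$ of i.i.d.\ variables $Y_1,\dots,Y_d$, let $g=\sum_Sg_S$ be its Hoeffding expansion. Put $g^{=k}=\sum_{|S|=k}g_S$ and $W_k(g)=\E(g^{=k})^2$.

\begin{theorem}[Level inequality]\label{th:level}
Let $0\le g\le1$, $k\ge1$, $r\ge2$ and $0<\gamma\le1$. Suppose that $\E[g\mid Y_S]\le\gamma r^{|S|}$ almost surely whenever $0\le|S|\le k$. Then, with an absolute constant $C$,
\[
W_k(g)\le\gamma^2\left[Cr\Bigl(1+\frac{\log(1/\gamma)}{k\log r}\Bigr)\right]^k .
\]
\end{theorem}

\begin{remark}
For Boolean $g$ with mean $\gamma$ and $k\le\frac14\log(1/\gamma)$, Theorem~1.5 of \citet{KLM} has $Cr^2\log(1/\gamma)/k$ in the brackets. In our proofs $r$ is nearly $n/w$, so both the first power of $r$ and the divisor $\log r$ are needed. Neither can be improved. The indicator that $j\ge k$ given coordinates fall into a set of probability $1/r$ has $\gamma=r^{-j}$ and $W_k=\gamma^2\binom jk(r-1)^k$.
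\end{remark}

\section{Examples}\label{sec:ex}

\emph{The pattern statistic in any dimension.} Let $\theta$ range over a closed convex subset of a separable Hilbert space. Let $l(\cdot,y)$ be continuous and $\lambda$-strongly concave, and let all differences $l(\cdot,y')-l(\cdot,y)$ be $K$-Lipschitz. Ridge logistic regression with covariates of bounded norm is an example. Let $\sum|P|\le1$, with any signs. We claim that one observation changes \eqref{TP} by at most
\[
\delta=K/\sqrt{\lambda h}.
\]
Indeed, a replacement in the left half adds a $K$-Lipschitz function $D$ to $L_l$. Let $\theta_l$ and $\theta_0$ maximise $L_l$ and $L_l+L_r$. Strong concavity gives
\[
\sup(L_l+D)\le L_l(\theta_l)+D(\theta_l)+\delta^2/2,\qquad 2T_h\ge\lambda h\|\theta_l-\theta_0\|^2 .
\]
The new statistic is therefore at most $T_h+D(\theta_l)-D(\theta_0)+\delta^2/2\le(\sqrt{2T_h}+\delta)^2/2$. The claim follows by symmetry.

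Write $q_z$ for $q$ at the threshold $z$. Replacing $k$ fixed observations by fresh ones gives $\Gamma_k\le q_{z-k\delta}/q_z$. For $N\le n$, inequality \eqref{inf} then yields $\rho(n)\le C(q_{z-\delta}+w/n)/\alpha$. So it is enough that $q_{z-\delta}\to0$, that is, that $z-\delta$ still lies in the upper tail of the maximum over one block.

A small randomisation removes even this condition. Use the statistic $\mathrm{TP}_h(\tau)+\delta\xi_\tau$ with standard exponential $\xi_\tau$. By lack of memory, the first value in a block that exceeds $z-k\delta$ also exceeds $z$ with probability at least $e^{-k}$. Hence $\Gamma_k\le e^k$. Theorem~\ref{th:level} with $\gamma=q$ and $r=e$, together with Lemmas~\ref{l:red} and~\ref{l:var}, gives
\[
\Err\le C\sqrt{\frac{h\log(N/\alpha)}{n}}+\frac{Ch}{N}
\]
for every law $F$, every dimension and every horizon.

\emph{The factor $\kappa$ in Theorem~\ref{th:crit}.} Let an alarm occur when all $w$ observations lie in a set $J$ with $F(J)=\pi\le1/w$. Let $w\to\infty$, $N\pi^w\to0.1$ and $n\sim w^2/\pi$. Starts of such runs at two positions are disjoint or independent events, so Bonferroni's inequalities give $0.09\le\alpha\le0.11$ for large $w$. Here $\Gamma_k\le\pi^{-k}$. For $3w/\pi\le t\le n$ this gives $\rho(t)\le Cw/(t\pi)$, while $\kappa(t)\asymp w$. In particular $\rho(n)\to0$.

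By the central limit theorem, with probability bounded away from zero the frequency of $J$ is at most $\pi(1-1/w)$ in all three parts. Then $\Pi^\flat\le N\pi^w/e\le0.04$ for large $w$. Thus $\rho(n)\to0$ ceases to be sufficient once $\kappa\to\infty$, however slowly. Also, $\kappa(t)$ in \eqref{long} cannot be replaced by a quantity of smaller order.

\emph{The factor $\kappa$ in Theorem~\ref{th:opt}.} Let $F$ be uniform on $\mathbb R/\mathbb Z$. Let an alarm occur when $y_1+\dots+y_w\in[0,\eta]$, where $\eta=v^{-w}$, $v\ge w^2$ is large and $0.1\le N\eta\le0.2$. The window sums are independent and uniform, so $0.9N\eta\le\alpha\le N\eta$.

If $H^2(F,G)\le\eps$, then $G=G_0+G_1$ with $G_0\le1.1F$ and $G_1$ of mass at most $C\eps$. Splitting at the first coordinate drawn from $G_0$ bounds the alarm probability of a window by $(C\eps)^w+1.1\eta/(1-C\eps)$. This is at most $1.3\eta$ for $\eps\le c/v$. Hence $n_*\le Cv$ and $t_*\kappa(t_*)\le Cwv$. On the other hand, $\P(\Pi^\flat>0)\le\binom nw\eta\le1/2$ for $n\le wv/(2e)$. So the bootstrap needs a sample of order $t_*\kappa(t_*)$.

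\emph{The price of ties.} In the last example take $w=2$ and replace the sum by $y_1-y_2$. Again $n_*\le Cv$, so the tie-free bootstrap is consistent when $v\to\infty$ and $n/v\to\infty$. With replacement every adjacent tie is an alarm, and $\Pi^\epsilon\ge1-(1-1/n)^N$. This exceeds $3\alpha$ for all $n\le N$, where $N\asymp v^2$. The square in Theorem~\ref{th:efron} is therefore necessary.

\section{Appendix}

\subsection{Reduction to the onset probability}

The events $A_1,A_3,A_5,\dots$ are independent. Together with the union bound this gives
\[\tag{Pi}\label{Pi}
\Pi_G(z)\le Mq(G)\le-2\log(1-\Pi_G(z))\le\frac{2\Pi_G(z)}{1-\Pi_G(z)} .
\]
Also $q(1-q)=\P(A_3\setminus A_1)\le2\nu$ and $\nu\le q\le\alpha$. Hence
\[\tag{Q}\label{Q}
c\,e^{-\Lambda}\le\nu\le q\le Ce^{-\Lambda},\qquad q\ge e^{-\Lambda}=\alpha/M,\qquad \Lambda\ge1 .
\]
The next lemma is a declumping estimate of a familiar kind \citep{AGG,Haiman}. Auxiliary variables $\xi_\tau$, if present, are regarded as part of the blocks.

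\begin{lemma}\label{l:pois}
Let the blocks $B_b$, $b\in\mathbb Z$, be independent, with laws of period $3$. Put $\bar q=\max_b\P(A_b)$, $\nu_b=\P(A_b\setminus A_{b-1})$ and $\bar\nu=(\nu_1+\nu_2+\nu_3)/3$. Then
\[
\bigl|\P(A_1\cup\dots\cup A_M)-1+e^{-M\bar\nu}\bigr|\le C\bar q .
\]
\end{lemma}

\begin{proof}
We may assume $\bar q\le1/4$. Let $R_b$ be the probability that none of $A_1,\dots,A_b$ occurs, with $R_0=R_{-1}=1$. Independence gives $R_{b-1}-R_b\le\bar qR_{b-2}$. By induction, $R_b\ge(1-2\bar q)R_{b-1}$.

Let $b\ge3$. The event $A_b\setminus A_{b-1}$ is independent of $(A_1,\dots,A_{b-3})$, and $A_b$ is independent of $(A_1,\dots,A_{b-2})$. Therefore
\[
0\le\nu_bR_{b-3}-(R_{b-1}-R_b)\le\bar q\,(R_{b-3}-R_{b-2})\le2\bar q^{\,2}R_{b-3}.
\]
It follows that $R_b/R_{b-1}=1-\nu_b+O(\bar q^{\,2})$, and so $\log R_M=-M\bar\nu+O(\bar q+M\bar q^{\,2})$.

Choose $b$ with $\P(A_b)=\bar q$. Then $\bar q(1-\bar q)=\P(A_b\setminus A_{b-3})\le3\bar\nu$. Moreover $R_M\le(1-\bar q)^{\lfloor M/3\rfloor}$. Both $R_M$ and $e^{-M\bar\nu}$ are thus at most $e^{-M\bar q/6}$. They differ by at most $C(\bar q+M\bar q^{\,2})e^{-M\bar q/6}\le C\bar q$.
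\end{proof}

For a bounded function $g$ on $\Y^d$, let $U_bg$ be the bootstrap expectation of $g(B_{b-2},B_{b-1},B_b)$. Put $Ug=(U_1g+U_2g+U_3g)/3$. This is an average of values of $g$ at $d$ distinct training observations, so $\E Ug=\int g\,dF^d$. Define
\[
\Err_0=\E\,|Uf/\nu-1|\le2 .
\]

\begin{lemma}\label{l:red}
$c\Err_0-C/M\le\Err\le C\Err_0+C/M$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:pois} to the true stream and, conditionally, to the bootstrap stream. In the second case $\bar\nu=Uf$ and $\E\bar q\le3q$. Hence
\[
\E\bigl|\Pi^\flat(z)-\alpha-(e^{-M\nu}-e^{-MUf})\bigr|\le Cq .
\]
Further,
\[
e^{-M\nu}M(\nu-Uf)_+\le|e^{-M\nu}-e^{-MUf}|\le M|Uf-\nu| .
\]
Since $\E Uf=\nu$, we have $\E(\nu-Uf)_+=\nu\Err_0/2$. Now use \eqref{Q}.
\end{proof}

\subsection{Moments of Hoeffding expansions}

The following inequalities are of Rosenthal type, compare \citet{GLZ}. A free parameter $v$ trades one constant against the other. Fix $s\ge2$ and $v\ge1$, and put
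\[
K_1=se^{v},\qquad K_2=2(1+s/v).
\]

\begin{lemma}\label{l:one}
Let $x$ be a point of a separable Hilbert space, and let $Z$ be a bounded centred random element of it. Then
\[
\E\|x+Z\|^s\le\bigl(\|x\|^2+K_1\E\|Z\|^2\bigr)^{s/2}+K_2^s\,\E\|Z\|^s .
\]
\end{lemma}

\begin{proof}
By Taylor's formula,
\[
\|x+Z\|^s\le\|x\|^s+s\|x\|^{s-2}\langle x,Z\rangle+\tfrac{s^2}{2}\|Z\|^2(\|x\|+\|Z\|)^{s-2}.
\]
If $\|Z\|\le v\|x\|/s$, the last term is at most $\frac s2K_1\|x\|^{s-2}\|Z\|^2$. Otherwise it is at most $K_2^s\|Z\|^s$, because $s^2/2\le2^s$. Take expectations and use $\|x\|^s+\frac s2\|x\|^{s-2}b\le(\|x\|^2+b)^{s/2}$ for $b\ge0$.
\end{proof}

\begin{lemma}\label{l:ros}
Let $Q=\sum_SQ_S$ be a bounded function of $Y_1,\dots,Y_d$ with values in a separable Hilbert space $\mathcal H$. Then
\[
\E\|Q\|^s\le\sum_{I\subset\{1,\dots,d\}}K_2^{s|I|}\,
\E\Bigl(\sum_{S\supset I}K_1^{|S\setminus I|}\,\E\bigl[\|Q_S\|^2\bigm|Y_I\bigr]\Bigr)^{s/2}.
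\]
\end{lemma}

\begin{proof}
We use induction on $d$, for all $\mathcal H$ at once. The case $d=0$ is trivial. Let $\E_i$ denote integration over $Y_i$. Lemma~\ref{l:one} gives
\[
\E_d\|Q\|^s\le\|\widetilde Q\|^s+K_2^s\,\E_d\|Q-\E_dQ\|^s,\qquad
\widetilde Q=\bigl(\E_dQ,\ \sqrt{K_1}\,(Q-\E_dQ)\bigr).
\]
Here $\widetilde Q$ is a function of $Y_1,\dots,Y_{d-1}$ with values in $\mathcal H\oplus L^2(F;\mathcal H)$. Its components satisfy
\[
\|\widetilde Q_S\|^2=\|Q_S\|^2+K_1\E_d\|Q_{S\cup\{d\}}\|^2 .
\]
The induction hypothesis for $\widetilde Q$ produces the terms with $d\notin I$. For fixed $Y_d$, the function $Q-\E_dQ$ has components $Q_{S\cup\{d\}}$. The induction hypothesis for it produces the terms with $d\in I$.
\end{proof}

\subsection{Level inequality}

\begin{proof}[Proof of Theorem~\ref{th:level}]
As in \citet{KLM}, we control the discrete derivatives of $g^{=k}$ through the restrictions of $g$. Enlarging $r$ by a constant factor, assume $r\ge e^2$. Fix
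\[
s=2+\frac{\log(1/\gamma)}{k},\qquad s'=\frac{s}{s-1},\qquad v=\frac{\log r}2,\qquad D=2K_1+16rK_2 .
\]
Since $K_2\le3s$,
\[\tag{D}\label{D}
\Bigl(\frac{K_1}{D}\Bigr)^{s/2}+\Bigl(\frac{2rK_2}{D}\Bigr)^{s-1}\frac{K_2}{2r}\le\frac12+8^{1-s}\,\frac{3s}{2}\le1 .
\]

\emph{Claim.} Let $\beta>0$ and $j\ge0$. Suppose that a bounded real function $g$, of any number of variables, satisfies
\[
\|g(y_S,\cdot)\|_{s'}\le\beta r^{|S|}\qquad\text{for all }|S|\le j\text{ and almost all }y_S .
\]
Then $W_j(g)\le\beta^2D^j$.

We prove the Claim by induction on $j$, with $s$ fixed. For $j=0$ it says $|\E g|\le\beta$. Let $j\ge1$, write $W_j(g)=R\beta^2D^j$, and suppose that $R>1$. For $|I|=i\le j$ put
\[
V_I=\sum_{S\supset I,\ |S|=j}\E[g_S^2\mid Y_I].
\]
Then $V_I(y_I)$ is the weight $W_{j-i}$ of the function $\prod_{l\in I}(1-\E_l)g$ with $y_I$ fixed. That function is a signed sum of $2^i$ averages of restrictions of $g$. By the theorems of Minkowski and Fubini, for almost all $y_I$ it satisfies the hypothesis of the Claim with $(2r)^i\beta$ and $j-i$ in place of $\beta$ and $j$. Hence
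\[
V_I\le b_i:=R\,(2r)^{2i}\beta^2D^{j-i}.
\]
For $i\ge1$ this follows from the induction hypothesis, and for $i=0$ it is an equality. Moreover $\sum_{|I|=i}\E V_I=\binom jiW_j(g)$. Therefore
\[
\sum_{|I|=i}\E V_I^{s/2}\le\binom jiW_j(g)\,b_i^{s/2-1}=\binom ji\,b_i^{s/2}\Bigl(\frac{D}{4r^2}\Bigr)^i .
\]
Lemma~\ref{l:ros} and \eqref{D} now give
\begin{align*}
\E|g^{=j}|^s&\le\sum_{i=0}^jK_2^{si}K_1^{(j-i)s/2}\binom ji\,b_i^{s/2}\Bigl(\frac{D}{4r^2}\Bigr)^i\\
&=R^{s/2}\beta^s\Bigl[(K_1D)^{s/2}+(2rK_2)^s\frac{D}{4r^2}\Bigr]^j\le R^{s/2}\beta^sD^{js}.
\end{align*}
By H\"older's inequality, $W_j(g)=\E[g\,g^{=j}]\le\beta\|g^{=j}\|_s\le\sqrt R\,\beta^2D^j$. This contradicts $R>1$ and proves the Claim.

Now let $g$ be as in the theorem. Since $0\le g\le1$, we have $\|g(y_S,\cdot)\|_{s'}\le(\gamma r^{|S|})^{1/s'}$. So the Claim applies with $j=k$ and $\beta=\gamma^{1-1/s}\le e^k\gamma$. Finally $\sqrt r\le r/\log r$, whence
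\[
D\le Cr\Bigl(1+\frac{s}{\log r}\Bigr)\le Cr\Bigl(1+\frac{\log(1/\gamma)}{k\log r}\Bigr).\qedhere
\]
\end{proof}

\subsection{Bootstrap variance}

For $g$ on $\Y^d$, let $\bar g$ be its average over all permutations inside each of the three blocks. Then $Ug=U\bar g$. The \emph{type} $(k_1,k_2,k_3)$ of a set of positions lists its sizes in the three blocks.

\begin{lemma}\label{l:var}
The variables $U\bar g^{=k}$, $k\ge0$, are orthogonal, and
\[
\E(U\bar g^{=k})^2\le m^{-k}W_k(\bar g),\qquad
U\bar g^{=1}=\frac1n\sum_{i=1}^n\sum_{j=1}^d\bar g_{\{j\}}(X_i).
\]
\end{lemma}

\begin{proof}
All components $\bar g_S$ of one type are given by the same kernel, which is centred in each argument. Their sum is mapped by $U_b$ to $\prod_l\binom w{k_l}$ times the average of this kernel over $\prod_l\binom{n/3}{k_l}$ sets of training indices. Terms with different index sets are orthogonal. The second moment is thus
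\[
\prod_l\binom w{k_l}\binom{n/3}{k_l}^{-1}\sum_{S\text{ of this type}}\E\bar g_S^2 ,
\]
and the product is at most $m^{-k}$. Sum over the types and average over $b$. For $k=1$, note that each part serves each of the three blocks exactly once as $b$ runs over a period.
\end{proof}

\subsection{Trigger removal}

\begin{lemma}\label{l:trim}
Let $F$ have no atoms, and let $c_1,\dots,c_d>0$. There is a trigger family $\cS$ with
\[\tag{Cost}\label{cost}
\sum_k\frac{c_k}{k!}F^k(\cS_k)\le\mu(\cS)
\]
such that the function $g=f\cdot\Ind\{\text{no trigger}\}$ satisfies, almost surely,
\[
\E[\bar g\mid Y_S]\le\nu\,c_k\,(e/w)^k\qquad\text{whenever }|S|=k\ge1 .
\]
\end{lemma}

\begin{proof}
Call the left side of \eqref{cost} the cost, and call a family admissible if \eqref{cost} holds. The empty family is admissible, and so is the union of an increasing sequence of admissible families. Start from the empty family. At step $i$ pass to an admissible enlargement whose cost is within $1/i$ of the supremum over such enlargements. The union $\cS$ has no admissible enlargement of greater cost.

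For $y\in\Y^k$ put
\[
\sigma_k(y)=\frac1\nu\sum_{i_1,\dots,i_k\text{ distinct}}\E[g\mid Y_{i_1}=y_1,\dots,Y_{i_k}=y_k].
\]
This function is symmetric and vanishes on $\cS_k$. We show that $\sigma_k\le c_k$ almost everywhere.

Otherwise the set $\{\sigma_k>c_k+\eta\}$ has positive measure for some $\eta>0$. Cut $\Y$ into finitely many cells of probability at most $\eps$. For some union $J$ of at most $k$ cells, the symmetric set $\Delta=\{\sigma_k>c_k+\eta\}\cap J^k$ has positive measure. Let $Z$ count the $k$-subsets of positions in $(Y_1,\dots,Y_d)$ whose values lie in $\Delta$. If a given subset is counted and $Z\ge2$, then some other observation lies in $J$. Therefore
\[
\E[gZ]=\frac{\nu}{k!}\int_\Delta\sigma_k\,dF^k,\qquad
\E[Z\,\Ind\{Z\ge2\}]\le\frac{d^k}{k!}F^k(\Delta)\,dk\eps .
\]
Adding $\Delta$ to $\cS_k$ raises the cost by $c_kF^k(\Delta)/k!$. It raises $\mu$ by
\[
\frac1\nu\E[g\,\Ind\{Z\ge1\}]\ge\frac{F^k(\Delta)}{k!}\Bigl(c_k+\eta-\frac{d^{k+1}k\eps}{\nu}\Bigr).
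\]
For small $\eps$ the enlarged family is admissible, which is a contradiction.

Finally, let $S$ have type $(k_1,k_2,k_3)$. Then $\E[\bar g\mid Y_S=y]$ is the average of $\prod_l\binom w{k_l}k_l!\ge(w/e)^k$ of the nonnegative terms of $\nu\sigma_k(y)$.
\end{proof}

For this $g$ we have $\E U(f-g)=\E(f-g)=\nu\mu(\cS)$. Lemma~\ref{l:var} then gives
\[\tag{Split}\label{split}
\Err_0\le2\mu(\cS)+\frac1\nu\Bigl(\sum_{k\ge1}m^{-k}W_k(\bar g)\Bigr)^{1/2}.
\]

\subsection{Bootstrap precision}

We use two facts about triggers. First, $F$ has no atoms, so a family can be split into pieces with prescribed values of $\cN_n$. Since $\mu$ is subadditive,
\[\tag{Sub}\label{sub}
\mu(\cS)\le(1+\cN_n(\cS))\,\rho(n).
\]
Second, by the union bound the part of a family of size $k$ satisfies
\[\tag{Size}\label{size}
\mu(\cS_k)\le m^{-k}\cN_n(\cS_k)/\nu .
\]
Put $k_0=1+\Lambda/\log m$. Then $k_0\le C\kappa$, and $m^{-k_0}/\nu\le C/m$ by \eqref{Q}.

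\begin{proof}[Proof of Theorem~\ref{th:crit}]
By Lemma~\ref{l:red} it is enough to bound $\Err_0$.

\emph{Lower bound in \eqref{crit}.} Let $\cN_n(\cS)\le1$. Discard the triggers of size above $k_0$, split the rest into two halves, and keep the better half. By \eqref{size} this gives a family $\cS'$ with
\[
\cN_n(\cS')\le1/2,\qquad \mu':=\mu(\cS')\ge\mu(\cS)/2-C/m .
\]
Let $\pi_j$ be the probability that $j$ observations contain no trigger of $\cS'$. Then $\pi_{n-d}\ge\pi_n\ge1/2$. Counting the triggers that use one of $d$ given observations yields
\[
\pi_{n-d}-\pi_n\le\sum_{k\le k_0}d\,\frac{n^{k-1}}{(k-1)!}F^k(\cS'_k)\le\frac{k_0}{m}.
\]
Let $\Omega$ be the event that the training sample contains no trigger. For any tuple $I$ of $d$ distinct indices, $\Omega$ implies that neither $X_I$ nor the rest of the sample contains one. So $\E[f(X_I)\Ind_\Omega]\le\nu(1-\mu')\pi_{n-d}$. Averaging over $I$, we obtain
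\[
\Err_0\ge\E[(1-Uf/\nu)\Ind_\Omega]\ge\pi_n-(1-\mu')\pi_{n-d}\ge\frac{\mu'}2-\frac{k_0}m .
\]
Take the supremum over $\cS$.

\emph{Upper bound in \eqref{crit}.} Let $\eps=2\rho(n)+m^{-1/2}$. Since $\Err_0\le2$, we may assume $\eps\le1$. Apply Lemma~\ref{l:trim} with $c_k=\eps n^k$. By \eqref{cost} and \eqref{sub},
\[
\eps\,\cN_n(\cS)\le\mu(\cS)\le(1+\cN_n(\cS))\,\eps/2 .
\]
Hence $\cN_n(\cS)\le1$ and $\mu(\cS)\le\rho(n)$.

Fix $k\le k_0$ and put $r=3em\,\eps^{1/k}\ge3e\sqrt m$. For $1\le|S|\le k$,
\[
\E[\bar g\mid Y_S]\le\nu\eps(3em)^{|S|}\le\nu r^{|S|},
\]
and also $\E\bar g\le\nu$. Since $\log(1/\nu)\le C\Lambda$, Theorem~\ref{th:level} gives
\[
m^{-k}W_k(\bar g)\le\nu^2\eps\,C^k(1+k_0/k)^k\le\nu^2\eps\,C^ke^{k_0}.
\]
The levels above $k_0$ contribute at most $m^{-k_0}\E\bar g^2\le m^{-k_0}\nu\le C\nu^2/m$. Thus \eqref{split} yields $\Err_0\le2\rho(n)+e^{C\kappa}\sqrt\eps$.

\emph{Bound \eqref{long}.} Apply Lemma~\ref{l:trim} with $c_k=t^k$. Then $\cN_t(\cS)\le1$, so $\mu(\cS)\le\rho(t)$. Theorem~\ref{th:level} with $\gamma=\nu$ and $r=et/w$ gives
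\[
m^{-k}W_k(\bar g)\le\nu^2\bigl(Ct\kappa(t)/n\bigr)^k\qquad\text{for all }k\ge1 .
\]
If the ratio of this geometric series is at most $1/2$, sum it in \eqref{split}. Otherwise use $\Err_0\le2$.
\end{proof}

\begin{proof}[Proof of Consequence~\ref{c:iff}]
Under \eqref{poly}, $\kappa$ is bounded for each fixed $\alpha$. By \eqref{crit} and bounded convergence, $\rho(n)\to0$ at $z_\alpha$ is equivalent to $\Pi^\flat(z_\alpha)\to\alpha$ in probability. Both $\Pi^\flat$ and $\Pi_F$ are monotone, so convergence for all $\alpha$ is equivalent to uniform convergence. It implies, for every small $\eps>0$,
\[\tag{Sand}\label{sand}
\P\bigl(z_{\alpha+\eps}\le z^\flat(\alpha)\le z_{\alpha-\eps}\bigr)\to1 .
\]
The endpoints are not random, so both statements about the level follow. If $N=O(n)$, then by \eqref{size} the triggers of size at least two have share at most $m^{-2}/\nu=O(1/m)$.
\end{proof}

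\subsection{Comparison with the two-point bound}

For all laws $F$ and $G$ one has $\int\min(dF^n,dG^n)\ge\frac12(1-H^2(F,G))^{2n}$. This is at least $1/32$ when $H^2\le1/n$, which gives \eqref{LC}.

\begin{proof}[Proof of Theorem~\ref{th:opt}]
If $n_*H^2(F,G)<1$, then $\Pi_G(z)<2\alpha\le1/2$. By \eqref{Pi} this implies
\[\tag{G}\label{G}
q(G)\le8q .
\]
Fix a set $S$ of type $(k_1,k_2,k_3)$ and size $k\ge1$, and any point $y\in\Y^k$. Put
\[
G=(1-\eps)F+\frac\eps k\sum_{i=1}^k\delta_{y_i},\qquad \eps=\frac1{6t_*}.
\]
Then $H^2(F,G)\le\eps$, so \eqref{G} holds. Draw $d$ observations from this mixture, and consider the event that each of the $k$ point components is used exactly once, in the block prescribed by $S$. Its probability is at least $(w/e)^k(\eps/k)^k(1-\eps)^d$, and $(1-\eps)^d\ge1/2$. On this event the conditional mean of $\bar a$ is $\E[\bar a\mid Y_S=y]$. Hence, for \emph{every} $y$,
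\[\tag{Gl}\label{gl}
\E[\bar a\mid Y_S=y]\le16q\,(kr)^k,\qquad r=6et_*/w .
\]

Since $\bar f\le\bar a$, Theorem~\ref{th:level} applies to $\bar f$ at level $k$, with $\gamma=\min(1,16q)$ and with $kr$ in place of $r$. For $k\le\kappa(t_*)$ it gives $W_k(\bar f)\le\nu^2(Cr\kappa(t_*))^k$. For $k>\kappa(t_*)$ we have $e^\Lambda\le r^k$, so $W_k(\bar f)\le\nu\le C\nu^2r^k$. In both cases
\[
m^{-k}W_k(\bar f)\le\nu^2u_1^k,\qquad u_1=Cu .
\]
We may assume $u_1\le1/4$ and $n>t_*$, as otherwise the claim follows from $\Err_0\le2$. Let $\psi=\nu^{-1}\sum_j\bar f_{\{j\}}$ and $\sigma^2=\int\psi^2dF$. Lemma~\ref{l:var} gives
\[
\Err_0\le\sigma/\sqrt n+2u_1,\qquad \sigma/\sqrt n\le\sqrt{u_1}.
\]

By Lemma~\ref{l:red} it remains to show that $\sigma/\sqrt n\le C(\omega_n+u+1/M)$. If $\sigma\sqrt n<d$, then $\sigma/\sqrt n<d/n\le3u$. Otherwise $\chi=\psi/(\sigma\sqrt n)\ge-1$, because $\psi\ge-d$. Then $dG=(1+\chi)\,dF$ is a probability law with $H^2(F,G)\le\int\chi^2dF=1/n$. We have
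\[
\nu(G)=\sum_S\E\Bigl[\bar f_S\prod_{i\in S}\chi(Y_i)\Bigr].
\]
Levels zero and one contribute $\nu$ and $\nu\sigma/\sqrt n$. By the Cauchy--Schwarz inequality, level $k$ contributes at most $\bigl(W_k(\bar f)\binom dkn^{-k}\bigr)^{1/2}\le\nu u_1^{k/2}$ in absolute value. Thus
\[
\nu(G)/\nu-1\ge\sigma/\sqrt n-2u_1 .
\]
Finally, \eqref{G} holds for this $G$. Lemma~\ref{l:pois}, applied to $F$ and to $G$, therefore gives $\omega_n\ge c\,|\nu(G)/\nu-1|-C/M$.
\end{proof}

\begin{proof}[Proof of Consequence~\ref{c:any}]
Suppose that $n_*\ge c'n$ along a subsequence, with $c'>0$. Then there are laws $G$ with $H^2(F,G)=O(1/n)$ and $\Pi_G(z)\ge2\alpha$. The overlap $\int\min(dF^n,dG^n)$ stays away from zero, so no estimator is consistent under both $F$ and $G$. Hence $t_*=o(n)$. Since $t\kappa(t)$ increases and $\kappa(t)\le2\kappa$ for $t\ge\sqrt{nw}$, we get $u\le2\kappa\max(t_*,\sqrt{nw})/n\to0$.
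\end{proof}

\subsection{Empirical bootstrap}

\begin{proof}[Proof of Theorem~\ref{th:efron}]
Draw $d$ training indices with replacement, and let $Y^\epsilon$ be the resulting vector. Let $Z$ count the draws that repeat an earlier index. Then
\[
\P(Z\ge j)\le\binom dj\Bigl(\frac dn\Bigr)^j\le\frac{(d^2/n)^j}{j!}.
\]
Given the indices with $Z=j$, at most $2j$ positions carry a repeated index. The observations at the other positions are i.i.d.\ with law $F$ and independent of those. The indices are exchangeable, so $a$ may be replaced by $\bar a$. Hence \eqref{gl} and $1\le qe^\Lambda$ give
\[
\E[a(Y^\epsilon)\Ind\{Z\ge1\}]\le16q\sum_{j\ge1}\min\{e^\Lambda,(2jr)^{2j}\}\frac{(d^2/n)^j}{j!}.
\]
Put $x=r^2d^2/n\le Ct_*^2/n$. For $j\le\kappa(t_*)$ the summand is at most $(4ejx)^j$, and $4ejx\le1/2$ if $C_0$ is large. For $j>\kappa(t_*)$ we have $e^\Lambda\le r^{2j}$, and the summand is at most $x^j$. So the right side is at most $Cqx$.

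Let $U^\circ f$ be the average of $f$ over all tuples of $d$ distinct training observations. We have shown that $\E q(F_n)\le Cq$ and
\[
\E\bigl|\nu(F_n)-\P(Z=0)\,U^\circ f\bigr|\le Cqx,\qquad \P(Z\ge1)\le x .
\]
The statistic $U^\circ f$ is the average of $Uf$ over all orderings of the training sample, so $\E|U^\circ f-\nu|\le\nu\Err_0$. Lemma~\ref{l:pois}, applied to $F$ and to $F_n$, now gives
\[
\E\,|\Pi^\epsilon(z)/\alpha-1|\le C(\Err_0+x+1/M).
\]
The term $\Err_0$ was bounded in the proof of Theorem~\ref{th:opt}.
\end{proof}

\end{document}
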